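# Robust Distributed Learning: Exact Error and Acceleration up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed learning with $n$ workers, $f$ of them Byzantine, under $(G,B)$-gradient dissimilarity. For $L$-smooth and $\mu$-strongly convex losses, Allouah et al. (2023) showed that robustness requires $f/n<1/(2+B^2)$, and they bounded the achievable error from below. Known guarantees do not reach this threshold. Moreover, at any fixed fraction of the threshold, they require a number of rounds linear in $L/\mu$. We first show that the threshold is attained and that the optimal error is exactly $\frac{1}{2\mu}\cdot\frac{fG^2}{n-(2+B^2)f}$. Our main result is that acceleration is possible throughout the feasible region. A deterministic algorithm comes within any fixed factor greater than one of the optimal error, at any fixed relative distance from breakdown, in $\widetilde{\mathcal O}(\sqrt{L/\mu})$ rounds. This bound does not grow with the number of workers or the dimension, and it is optimal up to logarithmic factors. Linear-span methods that treat robust aggregation only as an inexact gradient oracle cannot achieve it.

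## 1 Introduction

A server that trains a model with the help of many workers must expect some of them to send corrupted messages. Such workers are called *Byzantine*. When the honest workers hold different data, the server cannot always tell a corrupted message from an unusual honest one. This raises three questions: how many Byzantine workers can be tolerated, how accurate can the model be, and how much communication does that accuracy require?

Allouah, Guerraoui, Gupta, Pinot and Rizk [1] gave impossibility results for the first two questions, together with an analysis of robust distributed gradient descent (D-GD). They noted that known aggregation rules fall short of their breakdown point. They also asked whether the slowdown of robust D-GD near breakdown is inherent. We answer the first two questions exactly. We answer the third up to logarithmic factors, at any fixed margin from infeasibility.

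### 1.1 Robust learning under gradient dissimilarity

An unknown set $\mathcal H\subseteq[n]$ of $n-f$ workers is honest, where $0<f<n/2$. Worker $i\in\mathcal H$ has a differentiable loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. The server seeks to minimize $\mathcal L_{\mathcal H}:=\frac1{n-f}\sum_{i\in\mathcal H}\mathcal L_i$, whose minimum value is $\mathcal L_{*,\mathcal H}$. We use the heterogeneity model of [1], which comes from [10].

**Assumption 1** ($(G,B)$-gradient dissimilarity). For every $\theta\in\mathbb R^d$,
$$\frac1{n-f}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2 .$$

**Assumption 2.** The loss $\mathcal L_{\mathcal H}$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$.

The local losses need not be convex or smooth. We write
$$Q:=\frac L\mu,\qquad \kappa_*:=\frac f{n-2f},\qquad \varepsilon_*:=\frac{\kappa_*G^2}{2\mu(1-\kappa_*B^2)}=\frac1{2\mu}\cdot\frac{fG^2}{n-(2+B^2)f}.$$
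The last quantity is defined when $\kappa_*B^2<1$, which is equivalent to $f/n<1/(2+B^2)$.

### 1.2 Our contributions

**Exact breakdown point and error.** We raise the lower bound of [1] from $\varepsilon_*/4$ to $\varepsilon_*$. We also show that every error above $\varepsilon_*$ is achievable whenever $f/n<1/(2+B^2)$ (Theorem 1). Achievability follows from a sharp analysis of the coordinate-wise trimmed mean (Proposition 1).

**Acceleration up to the breakdown point.** For every $f/n<1/(2+B^2)$ and every $\varepsilon>\varepsilon_*$, we reach error $\varepsilon$ from an initial model $\theta_1$ within
$$\sqrt Q\,\operatorname{polylog}(Q)\left(\log\Big(2+\frac{\|\nabla\mathcal L_{\mathcal H}(\theta_1)\|^2}{\mu\varepsilon}\Big)+\frac1{(1-\kappa_*B^2)^2(1-\varepsilon_*/\varepsilon)^2}\right)$$
rounds (Theorem 2). The best earlier bounds scale as $\sqrt Q$ only if $\kappa_*B^2=\mathcal O(Q^{-1/2})$ [3, 4, 5]. In our bound, closeness to breakdown costs an additive term and does not affect the linear rate.

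**Proof techniques.** The honest gradient is the same weighted average of the messages in every round. The server maintains a shrinking convex set of plausible weights and uses its element of maximum entropy. If an accelerated method fails, these weights must have moved, and an entropy argument limits how often this can happen. The difficulty is that a very small movement can spoil a long accelerated run. We therefore nest $\mathcal O(\log\log Q)$ accelerated proximal methods. The inner ones are sensitive but cheap to repeat, while the outer ones are expensive but fail only after a large movement. Once the set of weights is empty, a duality argument produces the output.

### 1.3 Paper outline

Section 2 fixes the model, and Section 3 reviews existing guarantees. Section 4 determines the optimal error. Section 5 presents the accelerated algorithm and its guarantee. Appendices A, B and C contain the full proofs.

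## 2 Formal definitions

In round $t=1,2,\dots$, the server broadcasts one point $\theta_t$ and receives one vector $g_t^{(i)}$ from each worker $i$. Honest workers send $\nabla\mathcal L_i(\theta_t)$. The others may collude and adapt to the whole history. The set $\mathcal H$ does not change, and the server knows the sender of each message. It also knows $n,f,G,B,\mu,L$. We measure complexity in rounds and do not charge for computation at the server.

**Definition 1** ($(f,\varepsilon)$-resilience [1]). An algorithm is $(f,\varepsilon)$-resilient if its output $\hat\theta$ satisfies $\mathcal L_{\mathcal H}(\hat\theta)-\mathcal L_{*,\mathcal H}\le\varepsilon$ on every instance obeying Assumptions 1 and 2, whatever the Byzantine workers do.

**Definition 2** ($(f,\kappa)$-robustness [2]). A rule $F:(\mathbb R^d)^n\to\mathbb R^d$ is $(f,\kappa)$-robust if, for all inputs and all $S\subseteq[n]$ with $|S|=n-f$,
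$$\|F(x_1,\dots,x_n)-\bar x_S\|^2\le\frac\kappa{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2,\qquad\text{where } \bar x_S:=\frac1{|S|}\sum_{i\in S}x_i .$$

In each coordinate, the *coordinate-wise trimmed mean* (CWTM) [11] discards the $f$ smallest and the $f$ largest inputs and averages the rest. We denote the probability simplex in $\mathbb R^n$ by $\Delta_n$ and its uniform element by $\bar w$. We set $\mathrm{KL}(w\|w'):=\sum_iw_i\log(w_i/w_i')$, with natural logarithms.

## 3 Limitations of previous approaches

Robust D-GD iterates $\theta_{t+1}=\theta_t-\frac1LF(g_t^{(1)},\dots,g_t^{(n)})$. Suppose that $F$ is $(f,\kappa)$-robust with $\kappa B^2<1$. Then [1, Theorem 2] gives
$$\mathcal L_{\mathcal H}(\theta_{T+1})-\mathcal L_{*,\mathcal H}\le\frac{\kappa G^2}{2\mu(1-\kappa B^2)}+e^{-(1-\kappa B^2)T/Q}\big(\mathcal L_{\mathcal H}(\theta_1)-\mathcal L_{*,\mathcal H}\big).\tag{1}$$

**Gap in the breakdown point.** Every rule has $\kappa\ge\kappa_*$ [2], but the published coefficients are larger. The bound for CWTM in [2] is $6\kappa_*(1+\kappa_*)$. The Huber rule of Gaucher, Dieuleveut and Hendrikx [3] achieves $\frac{2f}{n-3f}$, which covers $f/n<1/(3+2B^2)$. MultiKrum with $n-f$ selected vectors cannot do better than $4\kappa_*$ when $n>3f$ [9]. For CWTM, the gap comes only from the analysis.

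**Proposition 1.** *CWTM is $(f,\kappa_*)$-robust.*

The proof combines the interlacing of order statistics with a classical bound on subsample means (see [12]). To our knowledge, no rule was previously known to attain $\kappa_*$ for general $n$ and $f$.

**Gap in the convergence rate.** Under Assumption 1, the output $R_t$ of an $(f,\kappa)$-robust rule satisfies
$$\|R_t-\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le\kappa G^2+\kappa B^2\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2 .\tag{2}$$
Shi et al. [7] studied acceleration for $B=0$. For $B>0$, Gaucher et al. [3] use (2) as an inexact gradient oracle. When $\kappa B^2<1/16$, they converge to error $\mathcal O(\kappa G^2/\mu)$, and each constant-factor reduction of the remaining error takes
$$\mathcal O\big(\sqrt Q+\kappa B^2Q\big)\tag{3}$$
rounds. The same dependence on the relative error and on $Q$ appears in [4, 5]. It is linear in $Q$ as soon as $\kappa B^2$ is a positive constant.

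Some loss is unavoidable in this approach. For $G=0$, inequality (2) describes an oracle with relative error $\alpha=\sqrt\kappa B$. Vasin and Gasnikov [6, Theorem 4.1] show that, for fixed $\alpha\in(0,1)$, linear-span methods need $\Omega(Q^\gamma)$ calls to such an oracle to halve the distance to the minimizer, where
$$\gamma=\frac{\pi}{2(\pi-\arcsin\alpha)}>\frac12 .\tag{4}$$
Our algorithm therefore uses more information than (2) contains.

## 4 Exact limits on robustness under $(G,B)$-gradient dissimilarity

**Theorem 1.** *Let $0<f<n/2$, $0<\mu\le L$ and $G,B\ge0$.*

1. *If $f/n\ge1/(2+B^2)$, no algorithm is $(f,\varepsilon)$-resilient for any finite $\varepsilon$.*
2. *If $f/n<1/(2+B^2)$, then $(f,\varepsilon)$-resilience is impossible for $\varepsilon<\varepsilon_*$ and possible for $\varepsilon>\varepsilon_*$. The asymptotic error of robust D-GD with CWTM is at most $\varepsilon_*$.*

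*The impossibility statements also hold for the expected error of randomized algorithms.*

*Sketch of proof.* We give $n-2f$ workers a quadratic loss centered at the origin. We give two groups of $f$ workers quadratic losses that are mirror images of each other. Either group may be the honest one, so the server can do no better than output the origin. The upper bound follows from (1) and Proposition 1. Appendix B has the details. ∎

**Extension to non-convex problems.** The same instances force $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\ge\frac{\kappa_*G^2}{1-\kappa_*B^2}$. For smooth losses that are bounded below, [1, Theorem 2] bounds the average squared gradient norm along robust D-GD by $\frac{\kappa G^2}{1-\kappa B^2}+\mathcal O(1/T)$. By Proposition 1, a uniformly random iterate therefore attains the lower bound asymptotically, including its constant.

**Comparison with prior work.** Below the breakdown point, our instances use the curvatures found in [1]. That proof displaces one of the two small groups. Displacing both gains the factor $4$. Ruan et al. [8] prove a lower bound of order $\kappa G^2/(\mu(1-\kappa B^2))$ for robust D-GD with a worst-case $(f,\kappa)$-robust rule. Theorem 1 concerns all algorithms.

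## 5 Accelerated upper bounds under $(G,B)$-gradient dissimilarity

Assume $\kappa_*B^2<1$, fix a target $\varepsilon>\varepsilon_*$, and set
$$\rho:=\kappa_*\Big(B^2+\frac{G^2}{2\mu\varepsilon}\Big),\qquad m:=1-\rho=(1-\kappa_*B^2)\Big(1-\frac{\varepsilon_*}\varepsilon\Big)>0 .$$
We also write $r:=\sqrt{2\mu\varepsilon}$ and $p:=f/(n-f)$.

### 5.1 Learning the weights of the workers

For $w\in\Delta_n$, define
$$g_t(w):=\sum_{i=1}^nw_ig_t^{(i)},\qquad R_t:=\mathrm{CWTM}(g_t^{(1)},\dots,g_t^{(n)}),\qquad s_t:=\sqrt{\|R_t\|^2+mr^2}.$$
If $w^*$ is uniform on $\mathcal H$, then $g_t(w^*)=\nabla\mathcal L_{\mathcal H}(\theta_t)$ in every round. Let $\mathcal C_t$ be the set of $w\in\Delta_n$ that pass the following tests.

- **(C1)** $\mathrm{KL}(w\|\bar w)\le p$.
- **(C2)** For all $k\le t$, we have $\|g_k(w)\|\le3s_k/m$ and $p\sum_iw_i\|g_k^{(i)}-R_k\|^2\le9\rho s_k^2/m^2$.
- **(C3)** There are reals $\nu_1,\dots,\nu_t$ such that, for all $k,l\le t$,
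$$\nu_l\ge\nu_k+\langle g_k(w),\theta_l-\theta_k\rangle+\tfrac\mu2\|\theta_l-\theta_k\|^2\quad\text{and}\quad\|g_k(w)-g_l(w)\|\le L\|\theta_k-\theta_l\|.$$

We will see that $w^*$ always passes these tests. We add one more linear test per round, which $w^*$ passes as long as the honest gradient has norm at least $r$:
$$\ell_k(w):=s_k^2-2\langle g_k(w),R_k\rangle,\qquad\mathcal W_t:=\{w\in\mathcal C_t:\ \ell_k(w)\le0\text{ for all }k\le t\}.$$
The first inequality in (C3) defines a projection of a polyhedron, which is again a polyhedron. Hence $\mathcal C_t$ and $\mathcal W_t$ are compact and convex. Both decrease with $t$. All communication goes through the next procedure.

> **Algorithm 1: $\mathrm{Query}(\theta)$**
>
> Run a new round $t$ with $\theta_t=\theta$.
>
> - If $\mathcal W_t\ne\emptyset$, let $w^t$ minimize $\mathrm{KL}(\cdot\|\bar w)$ over $\mathcal W_t$, and return $\hat g_t:=g_t(w^t)$.
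> - Otherwise, choose $\pi\in\Delta_t$ such that $\sum_k\pi_k\ell_k(w)>0$ for all $w\in\mathcal C_t$. **Halt all procedures** and output $\hat\theta=\sum_k\pi_k\theta_k$.

Lemma 1 in Appendix C shows that $\pi$ exists and that $\hat\theta$ has error at most $\varepsilon$, however the queries are chosen. It remains to choose queries that empty $\mathcal W_t$ quickly.

### 5.2 Convergence analysis of nested acceleration

Call $(y,v)$ a *$\lambda$-answer* to a *request* $(x,u)$ if
$$\|v-u+\lambda(y-x)\|\le\tfrac\lambda2\|y-x\| .\tag{5}$$
If $v$ is a gradient of a convex function $\Phi$ at $y$, this says that $y$ approximately minimizes $\Phi-\langle u,\cdot\rangle+\frac\lambda2\|\cdot-x\|^2$. Smaller values of $\lambda$ give harder problems. The next procedure reduces a request with parameter $\lambda$ to $\mathcal O(2^S)$ requests with parameter $4^S\lambda$.

> **Algorithm 2: $\mathrm{Reduce}_{\lambda,S}(x,u)$**
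>
> Set $c_0=x$ and $\sigma_i=4^i\lambda$ for $0\le i\le S$. For each stage $i=0,\dots,S-1$:
>
> 1. Set $N=256\cdot2^{S-i}$, $y_0=z_0=c_i$, and
> $$\psi_i(y)=-\langle u,y\rangle+\tfrac\lambda2\|y-x\|^2+\sum_{l=1}^i\tfrac{\sigma_l-\sigma_{l-1}}2\|y-c_l\|^2.$$
> 2. For $k=1,\dots,N$:
>    - set $x_k=\frac{k-1}{k+1}y_{k-1}+\frac2{k+1}z_{k-1}$;
>    - obtain a $\sigma_S$-answer $(y_k,v_k)$ to the request $(x_k,-\nabla\psi_i(x_k))$;
>    - set $z_k=z_{k-1}-\frac k{2\sigma_S}\big(v_k+\nabla\psi_i(y_k)\big)$.
> 3. Set $c_{i+1}=y_N$.

We nest this procedure, with a depth controlled by $\eta\in(0,1]$. Let
$$\bar e:=\lceil\log_4(40Q)\rceil,\qquad b:=\lceil\eta\bar e/3\rceil,\qquad e_0:=0,\qquad e_{j+1}:=\min\{\bar e,\ e_j+b+\lfloor e_j/16\rfloor\},$$
and let $J$ be the first index with $e_J=\bar e$. With $C$ the absolute constant of Lemma 3 and $C_1:=120C^2$, set
$$S_j:=e_{j+1}-e_j,\qquad\lambda_j:=4^{e_j}\mu/10,\qquad\delta_j:=C_1^{-j}\,2^{-2b-e_j/8}.$$
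In particular, $\lambda_0=\mu/10$, $\lambda_J\ge4L$, and $\delta_j\le1/4$ for all $j$.

> **Algorithm 3: Nested robust acceleration**
>
> **Main loop.** Call $\mathrm{Query}(\theta_1)$. Then repeatedly call $\mathrm{Prox}_0(\theta_t,0)$, where $t$ is the latest round.
>
> **Procedure $\mathrm{Prox}_j(x,u)$.** Repeat the following *attempt* until it is accepted.
>
> 1. If $j<J$, run $\mathrm{Reduce}_{\lambda_j,S_j}(x,u)$ and serve its requests with $\mathrm{Prox}_{j+1}$. If $j=J$, call $\hat g\gets\mathrm{Query}(x)$ and then $\mathrm{Query}(x-(\hat g-u)/\lambda_J)$.
> 2. Let $t$ be the latest round. Accept if
> $$\|\hat g_t-u+\lambda_j(\theta_t-x)\|\le\tfrac{\lambda_j}2\|\theta_t-x\|+\delta_j\|\hat g_t\|.\tag{6}$$
>
> On acceptance, return the $\lambda_j$-answer $(\theta_t,v)$ whose vector $v$ is closest to $\hat g_t$.

For fixed $y$, the vectors $v$ satisfying (5) form a ball. Thus (6) ensures that the returned vector obeys
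$$\|v-\hat g_t\|\le\delta_j\|\hat g_t\|.\tag{7}$$

**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose that Assumptions 1 and 2 hold, that $f/n<1/(2+B^2)$, and that $\varepsilon>\varepsilon_*$. For every $\eta\in(0,1]$, Algorithm 3 is $(f,\varepsilon)$-resilient and halts within*
$$\Big(\frac2\eta\Big)^c\sqrt Q\,\Big(\tau+\frac{\rho\,Q^\eta}{(1-\rho)^2}\Big)\quad\text{rounds,}\qquad\text{where }\ \tau:=\log\Big(2+\frac{\|\nabla\mathcal L_{\mathcal H}(\theta_1)\|^2}{\mu\varepsilon}\Big).$$

Taking $\eta=1/\log(eQ)$ gives $Q^\eta\le e$ and the bound announced in the introduction.

**Corollary 1.** *Under the same assumptions, $(f,\varepsilon)$-resilience is achievable in*
$$\mathcal O\Big(\sqrt Q\,\log^c(eQ)\,\big(\tau+(1-\kappa_*B^2)^{-2}(1-\varepsilon_*/\varepsilon)^{-2}\big)\Big)\quad\text{rounds.}$$

**Tightness of the result.** If all workers hold the same loss, Assumption 1 holds for all $G$ and $B$, and each round reveals a single gradient. Let $D$ bound the initial distance to the minimizer. For $Q$ and $\mu D^2/\varepsilon$ above an absolute constant, and in large enough dimension, deterministic methods then need $\Omega(\sqrt Q\log(\mu D^2/\varepsilon))$ rounds [22]. Since $\|\nabla\mathcal L_{\mathcal H}(\theta_1)\|\le LD$, Corollary 1 is optimal up to a polylogarithmic factor in $Q$ whenever $\rho$ is bounded away from $1$.

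**The slowdown factor.** Allouah et al. [1] asked whether the factor $1-\kappa B^2$ in the exponent of (1) is unavoidable. For strongly convex losses, it can be avoided. The clearest case is $G=0$, where $\varepsilon_*=0$ and $\rho=\kappa_*B^2$. With $\eta=1$, Theorem 2 gives
$$\mathcal O\Big(\sqrt Q\,\tau+\frac{Q^{3/2}}{(1-\kappa_*B^2)^2}\Big)$$
rounds. After a cost that does not depend on $\varepsilon$, the linear rate is of the same order as the optimal rate without adversaries.

**Comparison with prior work.** For constant $\kappa_*B^2\in(0,1)$, we reduce the exponent of $Q$ from $1$ in (3) to $1/2$, which is below the oracle barrier (4). For $G=0$, Theorem 2 gives $\mathcal O_\eta(\sqrt Q\,\tau)$ rounds whenever $\kappa_*B^2\le\frac12Q^{-\eta}$, for any fixed $\eta\in(0,1]$. The bound (3) requires $\eta\ge1/2$ for this conclusion.

Several of our ingredients are known.

- Tracking workers over time appears in [19, 20], where it controls stochastic noise. Alternating between optimization and the filtering of suspicious data appears in [21].
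- Maximizing entropy under all past constraints, and extracting a combination once they become infeasible, is the principle of totally corrective boosting [13].
- Test (C3) is a simple form of convex interpolation [15].
- Condition (5) and the inner loop of Algorithm 2 follow Monteiro and Svaiter [16]. Catalyst [23] also wraps an accelerated proximal method around another solver.
- The outer loop of Algorithm 2 is the recursive regularization of Allen-Zhu [17], in the logarithm-free form of Lan, Ouyang and Zhang [18].

What we add is to charge failures of acceleration to the entropy of the weights, and to build a hierarchy in which all these failures together cost only about $\sqrt Q$ rounds.

## 6 Conclusion and future work

Under $(G,B)$-gradient dissimilarity, the breakdown point is exactly $1/(2+B^2)$ and the optimal error is exactly $\varepsilon_*$. Robust D-GD with the trimmed mean attains both. At any fixed margin from these limits, Byzantine workers increase the round complexity by at most a polylogarithmic factor.

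Algorithm 3 establishes a complexity bound and is not meant for direct use. Its constants are large, it needs the problem parameters, and it solves a convex program exactly in every round. When $\varepsilon$ is very close to $\varepsilon_*$, the bound (1) with CWTM can be the smaller one. We do not know the optimal dependence on $1-\rho$, or whether the polylogarithmic factor is necessary.

## Organization of the Appendix

We prove Proposition 1 in Appendix A, Theorem 1 in Appendix B, and Theorem 2 in Appendix C.

## A Proof of Proposition 1

Both sides of the inequality in Definition 2 are sums over coordinates, so we may assume $d=1$. Fix $S$ with $|S|=n-f$. Sort all inputs as $x_{(1)}\le\dots\le x_{(n)}$, and sort those indexed by $S$ as $y_1\le\dots\le y_{n-f}$.

The second list is obtained from the first by deleting $f$ entries, so $x_{(i)}\le y_i\le x_{(i+f)}$ for $i\le n-f$. Consequently,
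$$y_i\le x_{(i+f)}\le y_{i+f}\qquad(1\le i\le n-2f).$$
Averaging over $i$ places the trimmed mean between two numbers of the form $\bar x_I$, with $I\subseteq S$ and $|I|=n-2f$.

For any such $I$, let $q=|I|/|S|$. By the Cauchy–Schwarz inequality,
$$(\bar x_I-\bar x_S)^2=\Big(\frac1{|S|}\sum_{i\in S}\Big(\frac{\mathbf 1_{i\in I}}q-1\Big)(x_i-\bar x_S)\Big)^2\le\frac{1-q}q\cdot\frac1{|S|}\sum_{i\in S}(x_i-\bar x_S)^2.$$
Since $(1-q)/q=\kappa_*$, the proposition follows. ∎

## B Proof of Theorem 1: Exact Limits

**The two scenarios.** Let $\beta=\min\{1,\kappa_*B^2\}$, and choose $z\in\mathbb R^d$ with $(1-\beta)\|z\|^2\le\kappa_*G^2$. Define
$$h(\theta)=(1-\beta)\mu\theta,\qquad g_\pm(\theta)=\mu\theta\mp z .$$
Give $n-2f$ workers the gradient $h$. For each sign, give a group of $f$ workers the gradient $g_\pm+(g_\pm-h)/\kappa_*$. All of these are gradients of convex quadratics.

In scenario $\pm$, the honest workers are the first $n-2f$ workers together with group $\pm$. In both scenarios, every worker follows the protocol with its assigned loss. The output therefore has the same distribution in both.

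**Validity of the assumptions.** Let $p=f/(n-f)$, so that $p/\kappa_*=1-p$. In scenario $\pm$, the mean honest gradient is
$$(1-p)h+pg_\pm+(1-p)(g_\pm-h)=g_\pm .$$
Hence $\mathcal L_{\mathcal H}$ has Hessian $\mu I$, and Assumption 2 holds. The variance of the honest gradients is
$$\Big(1-p+\frac p{\kappa_*^2}\Big)\|h-g_\pm\|^2=\frac{\|\pm(1-\beta)z-\beta g_\pm\|^2}{\kappa_*}\le\frac{(1-\beta)\|z\|^2+\beta\|g_\pm\|^2}{\kappa_*}\le G^2+B^2\|g_\pm\|^2,$$
where the first inequality is convexity of the squared norm. Thus Assumption 1 holds.

**Lower bound on the error.** In scenario $\pm$, the error at $\theta$ is $\|\mu\theta\mp z\|^2/(2\mu)$. Its average over the two signs is at least $\|z\|^2/(2\mu)$. In one of the scenarios, the expected error is therefore at least this large.

If $\kappa_*B^2\ge1$, then $\beta=1$ and $z$ can be arbitrarily large. Otherwise we take $\|z\|^2=\kappa_*G^2/(1-\kappa_*B^2)$, which gives $\varepsilon_*$.

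**Upper bound.** By Proposition 1, inequality (1) holds for CWTM with $\kappa=\kappa_*$, and its right-hand side tends to $\varepsilon_*$. For every $\varepsilon>\varepsilon_*$, Theorem 2 also supplies a resilient algorithm that halts by itself. ∎

## C Proof of Theorem 2: Convergence Result

### C.1 Proof outline

The proof rests on four lemmas. The first shows that the algorithm is correct whenever it halts.

**Lemma 1.** *We have $w^*\in\mathcal C_t$ in every round. If $\mathcal W_t=\emptyset$, then the vector $\pi$ in Algorithm 1 exists, and $\mathcal L_{\mathcal H}(\hat\theta)-\mathcal L_{*,\mathcal H}\le\varepsilon$.*

The second bounds how much later weights can revise an earlier gradient estimate. For rounds with $\mathcal W_t\ne\emptyset$, define
$$Z_t:=\frac{144\rho}{pm^2}\,\mathrm{KL}(w^t\|\bar w),\qquad\bar Z:=\frac{144\rho}{m^2}.$$

**Lemma 2.** *Suppose that $\mathcal W_t\ne\emptyset$ and $k\le t$. Then $0\le Z_k\le Z_t\le\bar Z$ and $s_t/2\le\|\hat g_t\|\le3s_t/m$. Moreover,*
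$$\|g_k(w^t)-\hat g_k\|\le\sqrt{Z_t-Z_k}\;\min\{\|\hat g_k\|,\|g_k(w^t)\|\}.$$

The third concerns Algorithm 2 alone. That procedure uses neither $\Phi$ nor $\zeta$, so both may be chosen after the run.

**Lemma 3.** *There is an absolute constant $C\ge1$ such that the following holds for all $\lambda>0$ and all integers $S\ge1$. The procedure $\mathrm{Reduce}_{\lambda,S}(x,u)$ makes at most $C2^S$ requests. Suppose that a convex function $\Phi:\mathbb R^d\to\mathbb R$ and a number $\zeta\ge0$ satisfy $\operatorname{dist}(v',\partial\Phi(y'))\le\zeta$ for every answer $(y',v')$ of a complete run. Then the last answer $(y,v)$ satisfies*
$$\|v-u+\lambda(y-x)\|\le\tfrac\lambda4\|y-x\|+CS\zeta,\tag{8}$$
*and every answer $(y',v')$ satisfies*
$$\|v'-v\|\le C4^S\big(\lambda\|y-x\|+S\zeta\big).\tag{9}$$

The fourth charges every rejected attempt to an increase of $Z_t$.

**Lemma 4.** *Let $0\le j\le J$. If an attempt of $\mathrm{Prox}_j$ occupies rounds $t_0,\dots,t$ and is rejected, then $Z_t-Z_{t_0}>\delta_{j+1}^2$.*

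### C.2 Proof of Theorem 2

By Lemma 1, it suffices to bound the number of rounds. The bounds below hold for every finite initial part of an execution, so they also prove termination. We may assume that $\mathcal W_1\ne\emptyset$.

**Number of outer calls.** Consider a call $\mathrm{Prox}_0(\theta_k,0)$ that returns $(\theta_t,v)$. By (5), (7) and $\delta_0\le1/4$,
$$\tfrac34\|\hat g_t\|\le\|v\|\le\tfrac32\lambda_0\|\theta_t-\theta_k\|.$$
Since $\lambda_0=\mu/10$, this gives $5\|\hat g_t\|\le\mu\|\theta_t-\theta_k\|$.

Now apply the first inequality of (C3) at $w^t$ to the pairs $(k,t)$ and $(t,k)$. Adding the two and using Cauchy–Schwarz yields $\mu\|\theta_t-\theta_k\|\le\|\hat g_t-g_k(w^t)\|$. Hence $4\|\hat g_t\|\le\|g_k(w^t)\|$, and Lemma 2 gives
$$\|\hat g_t\|\le\tfrac14\big(1+\sqrt{Z_t-Z_k}\big)\|\hat g_k\|\le\tfrac12e^{Z_t-Z_k}\|\hat g_k\| .$$
If the $P'$-th outer call returns in round $t$, it follows that
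$$\frac{\sqrt m\,r}2\le\|\hat g_t\|\le2^{-P'}e^{\bar Z}\,\frac{3s_1}m .$$

By Proposition 1, inequality (2) holds with $\kappa=\kappa_*$. Since $\kappa_*G^2\le r^2$ and $\kappa_*B^2\le1$, we get $s_1\le\|R_1\|+r\le2\|\nabla\mathcal L_{\mathcal H}(\theta_1)\|+2r$. Also, $\log(1/m)\le\rho/m\le\bar Z$. The number $P$ of outer calls started therefore satisfies
$$P=\mathcal O(\tau+\bar Z).\tag{10}$$

**Number of attempts.** Let $N_j$ be the number of attempts started at level $j$. Attempts at one level occupy disjoint intervals of rounds. By Lemmas 2 and 4, at most $\bar Z\delta_{j+1}^{-2}$ of them are rejected.

Every attempt either begins a call or follows a rejected attempt. By Lemma 3, an attempt at level $j<J$ makes at most $C2^{S_j}$ calls to level $j+1$. Thus
$$N_0\le P+\bar Z\delta_1^{-2},\qquad N_{j+1}\le C2^{S_j}N_j+\bar Z\delta_{j+2}^{-2}\quad(0\le j<J).$$
Unrolling this recursion gives
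$$N_J\le C^J2^{\bar e}\Big(P+\bar Z\sum_{j=0}^J2^{-e_j}\delta_{j+1}^{-2}\Big).\tag{11}$$
Since $e_{j+1}\le\frac{17}{16}e_j+b$, each term of the sum satisfies
$$2^{-e_j}\delta_{j+1}^{-2}=C_1^{2j+2}\,2^{4b+e_{j+1}/4-e_j}\le C_1^{2J+2}\,2^{5b}.$$
Furthermore, $4^{\bar e}\le160Q$. Hence $2^{\bar e}=\mathcal O(\sqrt Q)$ and $2^{5b}\le32\cdot4^{\eta\bar e}=\mathcal O(Q^\eta)$.

**Number of levels.** For $0\le j\le J-2$, the minimum defining $e_{j+1}$ equals its second argument. As $b\ge1$,
$$e_{j+1}-e_j\ge b+\frac{e_j-15}{16}\ge\frac{e_j+b}{16}.$$
It follows that
$$(17/16)^{J-1}b\le e_{J-1}+b\le\bar e+b\le(1+3/\eta)b,$$
so $J=\mathcal O(\log(2/\eta))$.

**Final step.** The number of rounds is at most $1+2N_J$. By (10) and (11), this is
$$\mathcal O\Big((J+1)\,C^JC_1^{2J+2}\sqrt Q\,\big(\tau+\bar ZQ^\eta\big)\Big).$$
The factor that depends on $J$ is $(2/\eta)^{\mathcal O(1)}$. Since $\bar Z=144\rho/(1-\rho)^2$, the theorem follows. ∎

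### C.3 Proof of Lemma 1

Fix a round $k$, and write $g=g_k(w^*)=\nabla\mathcal L_{\mathcal H}(\theta_k)$. Let $V=\sum_iw_i^*\|g_k^{(i)}-g\|^2$. Proposition 1 and Assumption 1 give
$$\|R_k-g\|^2\le\kappa_*V\le\kappa_*G^2+\kappa_*B^2\|g\|^2\le\rho\max\{r,\|g\|\}^2.\tag{12}$$
By the definition of $m$, we have $\kappa_*G^2+mr^2=(1-\kappa_*B^2)r^2$. Since $\ell_k(w^*)=\|R_k-g\|^2-\|g\|^2+mr^2$, we obtain
$$\ell_k(w^*)\le(1-\kappa_*B^2)\big(r^2-\|g\|^2\big).\tag{13}$$

**The honest weights pass the tests.** We first show that $\max\{r,\|g\|\}\le3s_k/m$. We have $r\le s_k/\sqrt m\le s_k/m$. If $\|g\|>r$, then (13) and $m\le1-\kappa_*B^2$ imply
$$m(\|g\|^2-r^2)\le-\ell_k(w^*)\le2\|g\|s_k.$$
Hence $\|g\|\le r+2s_k/m\le3s_k/m$, as claimed. This gives the first part of (C2).

For the second part, (12) and the identity $p(1+\kappa_*)=\kappa_*$ give
$$p\sum_iw_i^*\|g_k^{(i)}-R_k\|^2=p\big(V+\|g-R_k\|^2\big)\le\kappa_*V\le9\rho s_k^2/m^2 .$$
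Test (C1) holds because $\mathrm{KL}(w^*\|\bar w)=\log(1+p)\le p$. Test (C3) holds with $\nu_k=\mathcal L_{\mathcal H}(\theta_k)$, by Assumption 2. Thus $w^*\in\mathcal C_t$.

**The output is accurate.** Suppose that $\mathcal W_t=\emptyset$. The continuous function $\max_{k\le t}\ell_k$ is then positive on the nonempty compact convex set $\mathcal C_t$. Each $\ell_k$ is affine, so the minimax theorem gives
$$\max_{\pi\in\Delta_t}\min_{w\in\mathcal C_t}\sum_k\pi_k\ell_k(w)=\min_{w\in\mathcal C_t}\max_{k\le t}\ell_k(w)>0 .$$
Hence $\pi$ exists. Evaluating at $w^*$ and using (13) shows that $\sum_k\pi_k\|\nabla\mathcal L_{\mathcal H}(\theta_k)\|^2<r^2$. By Jensen's inequality and strong convexity,
$$\mathcal L_{\mathcal H}(\hat\theta)-\mathcal L_{*,\mathcal H}\le\sum_k\pi_k\frac{\|\nabla\mathcal L_{\mathcal H}(\theta_k)\|^2}{2\mu}<\frac{r^2}{2\mu}=\varepsilon .\qquad∎$$

### C.4 Proof of Lemma 2

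The bounds $0\le Z_k\le Z_t\le\bar Z$ follow from $\mathcal W_t\subseteq\mathcal W_k$ and (C1). Every $w\in\mathcal W_k$ satisfies $s_k^2\le2\langle g_k(w),R_k\rangle\le2s_k\|g_k(w)\|$. Together with (C2), this gives
$$s_k/2\le\|g_k(w)\|\le3s_k/m\qquad(w\in\mathcal W_k).\tag{14}$$
The bounds on $\|\hat g_t\|$ are the case $k=t$, $w=w^t$.

We use the Pythagorean inequality for relative entropy [14]. It states that if $w'$ minimizes $\mathrm{KL}(\cdot\|\bar w)$ over a closed convex subset of $\Delta_n$, then every $w$ in that subset satisfies
$$\mathrm{KL}(w\|w')\le\mathrm{KL}(w\|\bar w)-\mathrm{KL}(w'\|\bar w).$$
We also use the inequality $\sum_i(\sqrt{w_i}-\sqrt{w'_i})^2\le\mathrm{KL}(w\|w')$, which follows from $-\log a\ge1-a$ with $a=\sqrt{w_i'/w_i}$.

Take $w=w^t$ and $w'=w^k$. Both lie in $\mathcal W_k$, and both sum to one. By Cauchy–Schwarz and (C2),
$$\begin{aligned}
\|g_k(w)-g_k(w')\|^2&=\Big\|\sum_i(w_i-w_i')(g_k^{(i)}-R_k)\Big\|^2\\
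&\le\sum_i\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2\cdot\sum_i2(w_i+w_i')\|g_k^{(i)}-R_k\|^2\\
&\le\mathrm{KL}(w\|w')\cdot\frac{36\rho s_k^2}{pm^2}\le(Z_t-Z_k)\frac{s_k^2}4 .
\end{aligned}$$
Applying the lower bound in (14) to $w$ and to $w'$ completes the proof. ∎

### C.5 Proof of Lemma 3

The number of requests is $\sum_{i<S}256\cdot2^{S-i}\le512\cdot2^S$.

Dividing $\Phi,u,\lambda,\zeta$ and all vectors $v'$ by $\sigma_S$ changes neither the points generated nor the claims. We may therefore assume that $\sigma_S=1$, so that $\lambda=4^{-S}$. For $i<S$, the function $\phi_i:=\Phi+\psi_i$ is $\sigma_i$-strongly convex, and $\sigma_i\le1/4$. Let $q_i$ be its minimizer.

**One stage.** Fix a stage $i$, and put
$$a_k=\frac k2,\qquad A_k=\frac{k(k+1)}4,\qquad d_k=x_k-y_k,\qquad h_k=v_k+\nabla\psi_i(y_k).$$
For $k\ge1$, we have $A_k=A_{k-1}+a_k$ and $a_k^2\le A_k\le2a_k^2$. The updates read
$$A_kx_k=A_{k-1}y_{k-1}+a_kz_{k-1},\qquad z_k=z_{k-1}-a_kh_k.$$

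Condition (5) says that $\|v_k+\nabla\psi_i(x_k)-d_k\|\le\frac12\|d_k\|$. Since $\nabla\psi_i(y_k)=\nabla\psi_i(x_k)-\sigma_id_k$, we get $\|h_k-d_k\|\le\frac34\|d_k\|$. Consequently,
$$\|h_k\|\le\tfrac74\|d_k\|,\qquad\langle h_k,d_k\rangle\ge\tfrac12\|h_k\|^2+\tfrac15\|d_k\|^2.\tag{15}$$

Choose $\bar h_k\in\partial\phi_i(y_k)$ with $\|\bar h_k-h_k\|\le\zeta$, and define
$$E_k=A_k\big(\phi_i(y_k)-\phi_i(q_i)\big)+\tfrac12\|z_k-q_i\|^2 .$$
By convexity, the first term increases from step $k-1$ to step $k$ by at most
$$\langle\bar h_k,\ A_{k-1}(y_k-y_{k-1})+a_k(y_k-q_i)\rangle=\langle\bar h_k,\ a_k(z_{k-1}-q_i)-A_kd_k\rangle .$$
The second term increases by $-a_k\langle h_k,z_{k-1}-q_i\rangle+\frac12a_k^2\|h_k\|^2$. Adding these and using (15) and $a_k^2\le A_k$, we obtain
$$E_k-E_{k-1}\le\zeta a_k\sqrt{2E_{k-1}}+A_k\big(\zeta\|d_k\|-\tfrac15\|d_k\|^2\big).$$
Since $\zeta\|d_k\|\le\frac1{10}\|d_k\|^2+\frac52\zeta^2$ and $A_k\le2a_k^2$, this implies
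$$2E_k+\tfrac15A_k\|d_k\|^2\le\big(\sqrt{2E_{k-1}}+4a_k\zeta\big)^2 .$$
By induction on $k$, the right-hand side is at most $(\|c_i-q_i\|+4A_k\zeta)^2$. Strong convexity gives $2E_k\ge A_k\sigma_i\|y_k-q_i\|^2$. Using also (15) and $\frac74\sqrt5<4$, we conclude that
$$\sqrt{\sigma_i}\,\|y_k-q_i\|\le\beta_k,\qquad\|h_k\|\le4\beta_k,\qquad\text{where }\ \beta_k:=\frac{\|c_i-q_i\|}{\sqrt{A_k}}+4\sqrt{A_k}\,\zeta.\tag{16}$$
At the last step, $N=256/\sqrt{\sigma_i}$ and $N/2\le\sqrt{A_N}\le N$. Hence
$$\beta_N\le\sqrt{\sigma_i}\Big(\frac{\|c_i-q_i\|}{128}+\frac{2^{10}\zeta}{\sigma_i}\Big).\tag{17}$$

**Chaining the stages.** Define
$$D_0=\|x-q_0\|,\qquad D_{i+1}=\frac{D_i}{128}+\frac{2^{10}\zeta}{\sigma_i},\qquad\Sigma=\sum_{i=1}^S\sigma_iD_i .$$
For $1\le i<S$, adding the inequalities $\phi_i(q_i)\le\phi_i(q_{i-1})$ and $\phi_{i-1}(q_{i-1})\le\phi_{i-1}(q_i)$ gives $\|c_i-q_i\|\le\|c_i-q_{i-1}\|$. By induction with (16) and (17),
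$$\|c_i-q_i\|\le D_i,\qquad\|c_{i+1}-q_i\|\le D_{i+1}\qquad(0\le i<S).$$
Since $y=c_S$, it follows that
$$\|y-c_i\|\le2\sum_{l=i}^SD_l\qquad(0\le i\le S).\tag{18}$$
In particular,
$$D_0\le\|x-y\|+\|y-c_1\|+D_1\le\|y-x\|+3\sum_{l=1}^SD_l.$$
As $\sigma_l\ge4\lambda$ for $l\ge1$, this gives $\lambda D_0\le\lambda\|y-x\|+\Sigma$.

Next, summing the identities $\sigma_{i+1}D_{i+1}=\sigma_iD_i/32+2^{12}\zeta$ gives $\Sigma\le(\lambda D_0+\Sigma)/32+2^{12}S\zeta$. Combining the last two bounds yields
$$\Sigma\le\tfrac\lambda{16}\|y-x\|+2^{13}S\zeta.\tag{19}$$

**Proof of (8).** In the last stage $\sigma_{S-1}=1/4$, so (16) and (17) give $\|v+\nabla\psi_{S-1}(y)\|\le2D_S\le2\Sigma$. For every $0\le i<S$, inequality (18) then yields
$$\|v+\nabla\psi_i(y)\|\le2\Sigma+\sum_{l=1}^{S-1}(\sigma_l-\sigma_{l-1})\|y-c_l\|\le2\Sigma+2\sum_{l=1}^S\sigma_lD_l=4\Sigma.\tag{20}$$
Since $\nabla\psi_0(y)=-u+\lambda(y-x)$, the case $i=0$ and (19) prove (8).

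**Proof of (9).** Let $U=4^S(\lambda\|y-x\|+S\zeta)$. By (19) and the bound on $\lambda D_0$,
$$\sum_{l=0}^SD_l\le D_0+\Sigma/\lambda=\mathcal O(U).$$
At every step of stage $i$, we have $\beta_k\le\sqrt2D_i+2^{10}\zeta/\sqrt{\sigma_i}=\mathcal O(U)$. Now write
$$v_k-v=h_k-\sigma_i(y_k-y)-\big(v+\nabla\psi_i(y)\big).$$
The first term on the right is $\mathcal O(U)$ by (16), and the last is $\mathcal O(U)$ by (19) and (20). The middle term has norm at most $\beta_k+D_i+\|c_i-y\|$, which is $\mathcal O(U)$ by (18). All implied constants are absolute, so (9) holds for a large enough $C$. ∎

### C.6 Proof of Lemma 4

Consider a completed attempt of $\mathrm{Prox}_j(x,u)$, and suppose that $Z_t-Z_{t_0}\le\delta_{j+1}^2$. We show that (6) holds. The algorithm has not halted, so $w^t$ is defined.

**Innermost level ($j=J$).** Here $\theta_{t-1}=x$, and the left-hand side of (6) equals $\|\hat g_t-\hat g_{t-1}\|$. Put $g'=g_{t-1}(w^t)$. By (C3), $\|\hat g_t-g'\|\le L\|\theta_t-x\|$. By Lemma 2 and $\delta_{J+1}\le\delta_J$,
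$$\|g'-\hat g_{t-1}\|\le\delta_J\|g'\|\le\delta_J\|\hat g_t\|+L\|\theta_t-x\| .$$
Adding the two bounds and using $2L\le\lambda_J/2$ proves (6).

**Other levels ($j<J$).** Write $S=S_j$, $K=4^S$, $\delta=\delta_{j+1}$ and $X=\lambda_j\|\theta_t-x\|$. Since $S\le5\cdot2^{S/8}$, we have $\delta_j/\delta=C_12^{S/8}\ge24C^2S$. Since $2S\le2b+e_j/8$, we have $\delta_j\le1/K$. Thus
$$24C^2S\delta\le\delta_j\le1/K.\tag{21}$$

Let $\nu_1,\dots,\nu_t$ be values satisfying (C3) for $w^t$, and define
$$\Phi(\theta)=\max_{k\le t}\big\{\nu_k+\langle g_k(w^t),\theta-\theta_k\rangle\big\}.$$
This function is convex. By (C3), the $k$-th term attains the maximum at $\theta_k$, so $g_k(w^t)\in\partial\Phi(\theta_k)$.

Index the answers $(\theta_k,v_k)$ returned by $\mathrm{Prox}_{j+1}$ during this attempt by the rounds $k$ in which they were returned. They are $K\lambda_j$-answers, and the last one has $k=t$. Let $M$ be the largest value of $\|\hat g_k\|$ over these rounds. By (7) and Lemma 2,
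$$\|v_k-\hat g_k\|\le\delta M,\qquad\|\hat g_k-g_k(w^t)\|\le\delta M .$$
Lemma 3 therefore applies with $\zeta=2\delta M$. From (9), we obtain
$$M\le\|\hat g_t\|+2\delta M+CK(X+2S\delta M)\le\|\hat g_t\|+CKX+4CKS\delta M .$$
By (21), $4CKS\delta\le1/2$. Hence $M\le2\|\hat g_t\|+2CKX$. Finally, (8) and (21) give
$$\begin{aligned}
\|\hat g_t-u+\lambda_j(\theta_t-x)\|&\le\tfrac14X+3CS\delta M\\
&\le\big(\tfrac14+6C^2KS\delta\big)X+6CS\delta\|\hat g_t\|\\
&\le\tfrac12X+\delta_j\|\hat g_t\| .
\end{aligned}$$
This is (6), so the attempt is accepted. ∎
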